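# Reusing Preference Data in Reward Meta-Learning: Convergence Below the $\epsilon^{-4}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out-of-distribution preference learning can be posed as a bilevel problem in which one reward model guides policy fine-tuning on a whole distribution of tasks. For this problem, Jia (2024) bounded the squared gradient norm after $K$ iterations by $\mathcal O(1/K+1/\beta^2)+\tau$, where $\beta$ is the reward controlling factor and $\tau$ is a noise term that does not vanish. General methods for contextual bilevel optimization remove this floor and reach an $\epsilon$-stationary point with $\tilde{\mathcal O}(\epsilon^{-4})$ samples and oracle calls. We give an algorithm with error $\mathcal O(1/(\beta^2K))$. It reaches an $\epsilon$-stationary point with $\tilde{\mathcal O}(\epsilon^{-5/2})$ preference labels, $\tilde{\mathcal O}(\epsilon^{-3})$ fine-tuning samples and $\tilde{\mathcal O}(\epsilon^{-7/2})$ oracle calls. The bounds require no additional smoothness, and they do not depend on the number of tasks or on the dimension of either model. The main tool is an estimator that uses unlabeled data to reuse a fixed set of labeled tasks without overfitting them.

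## 1 Introduction

Human comparisons are expensive, so it is desirable to train one reward model (RM) that serves many data distributions. Jia [16] formulated this goal as meta-learning. On each task, a policy is fitted by reward-weighted maximum likelihood, and the RM is chosen so that the fitted policies agree with human preferences. The main theorem of [16] states that stochastic gradient descent on the resulting objective $\mathbf L$ satisfies

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla \mathbf L(\phi_k)\|^2\le \mathcal O\Big(\frac1K+\frac1{\beta^2}\Big)+\tau, \tag{1}$$

provided that $\beta$ is below a threshold. The last two terms do not decrease with $K$. Thus (1) does not give an $\epsilon$-stationary point, meaning $\mathbb E\|\nabla\mathbf L\|^2\le\epsilon^2$, for small $\epsilon$.

Other work on bilevel optimization gives vanishing error (Tab. 1). Variance reduction attains complexity $\tilde{\mathcal O}(\epsilon^{-3})$ for one task [18] and $\mathcal O(|\mathcal T|\epsilon^{-3})$ for a finite task set $\mathcal T$ [12]. For an arbitrary task distribution, the best bound we know is the $\tilde{\mathcal O}(\epsilon^{-4})$ of Hu et al. [15], obtained by multilevel Monte Carlo. Faster rates use more regularity. Bouscary et al. [4] approximate the inner solution by a few basis functions of the task. He and Kasiviswanathan [13] obtain $\mathcal O(\epsilon^{-7/2})$ for conditional stochastic optimization when the outer gradient has four bounded derivatives. The recent tight bounds of [11, 21] concern a different model, with a single task and an oracle that returns only freshly perturbed gradients.

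**Table 1.** Cost of an $\epsilon$-stationary point for fixed $\beta$, up to logarithmic factors.

| Method | Tasks | Preference labels | Fine-tuning samples | Oracle calls |
|---|---|---|---|---|
| Jia [16] | arbitrary | error floor | error floor | error floor |
| Guo et al. [12] | finite set | $\lvert\mathcal T\rvert\epsilon^{-3}$ | $\lvert\mathcal T\rvert\epsilon^{-3}$ | $\lvert\mathcal T\rvert\epsilon^{-3}$ |
| Hu et al. [15] | arbitrary | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| **Theorem 1** | arbitrary | $\epsilon^{-5/2}$ | $\epsilon^{-3}$ | $\epsilon^{-7/2}$ |

The rate $\epsilon^{-4}$ has a simple origin. Fitting the policy of a new task to accuracy $\epsilon$ costs $\epsilon^{-2}$, and there are $\epsilon^{-2}$ descent steps. It would be cheaper to keep a few fitted tasks and update their policies as the RM moves. But the RM then depends on those tasks, and in high dimension it can overfit them. We control this effect through a feature of the objective in [16]: the RM enters fine-tuning only through one scalar weight per example. Our contributions are the following.

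- **A sharper convergence theorem.** We replace (1) by $\mathcal O(1/(\beta^2K))$, with no upper limit on $\beta$. All three costs improve on $\tilde{\mathcal O}(\epsilon^{-4})$ by polynomial factors.
- **Dimension-free reuse of labeled tasks.** Unlabeled data split the parameter space into bands of comparable reward-gradient variance. Each band has its own pool of tasks and its own noise level, and the rank of a band cancels against its variance in the overfitting error.
- **A cheap inner loop.** Following a task's policy along a path of unit length costs the same, up to a logarithm, as fitting it once.

Several ingredients come from earlier work. Adding noise to permit sample reuse is the basic idea of adaptive data analysis [6, 3]. It was applied to nonconvex population gradients, with dimension-dependent bounds, in [25]. Leave-one-out stability with variance-sensitive error appears in [8], and moment bounds for subsampled Gaussian noise appear in [1]. Private optimization methods project gradients onto subspaces estimated from public data [26, 24, 17]. Our outer loop combines multilevel telescoping [10, 15] with normalized steps and gradient differences [7], arranged on a dyadic tree as in [2]; see [14] for another combination of multilevel estimators with variance reduction. To our knowledge, the band-by-band estimator and the resulting rates are new.

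## 2 Preliminaries

**Notations.** A task $T\sim\mathcal D_{\mathcal T}$ has a distribution $\mathcal D^T_{xy}$ of prompt–response pairs $z=(x,y)$. It also has a distribution $\mathcal D^T_{\rm PL}$ of comparisons $\nu=(x,y,y')$, in which $y$ is preferred. We write $\mathcal D_z$ for the marginal law of $z$ when $T$ is random. The RM is $r_\phi$ with $\phi\in\mathbb R^{d_\phi}$, and the policy is $\pi_\theta$ with $\theta\in\Theta\subseteq\mathbb R^{d_\theta}$. Norms are Euclidean or operator norms, $\sigma$ is the logistic function, and all maps are measurable.

**Losses.** Put

$$f(\theta;z)=-\log\pi_\theta(y|x),\qquad w_\phi(z)=\exp\big(r_\phi(z)/\beta\big),$$

$$\ell_{\rm PL}(\theta;\nu)=-\log\sigma\big(f(\theta;x,y')-f(\theta;x,y)\big).$$

Derivatives of $f$ and $\ell_{\rm PL}$ are taken in $\theta$, and those of $r_\phi$ in $\phi$.

**Problem setting.** The objective of [16] is

$$\mathbf L(\phi)=\mathbb E_T\,\mathbb E_{\nu\sim\mathcal D^T_{\rm PL}}\,\ell_{\rm PL}(\theta^T_*(\phi);\nu),\qquad \theta^T_*(\phi)=\arg\min_{\theta\in\Theta}\mathbb E_{z\sim\mathcal D^T_{xy}}\big[w_\phi(z)f(\theta;z)\big]. \tag{2}$$

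An algorithm may draw tasks, draw data from them, and store the data. A *preference label* is one draw of $\nu$, and a *fine-tuning sample* is one draw of $z$. An *oracle call* evaluates $r_\phi$, $\nabla r_\phi$, $\nabla f$, $\nabla\ell_{\rm PL}$ or a product $\nabla^2f\,v$ on one example, or projects a point onto $\Theta$.

## 3 Meta-Learning with Reusable Tasks

We write the gradient in a form that separates its cheap and expensive factors in §3.1, and construct an estimator for such expressions in §3.2. The algorithm is given in §3.3. The assumptions, the constants used by the algorithm, and the main theorem are in §3.4.

### 3.1 Structure of the Bilevel Gradient

A *record* is a tuple $\omega=(T,\nu,z,z_1,z_2,\dots)$. Here $T\sim\mathcal D_{\mathcal T}$, and given $T$ the other entries are independent, with $\nu\sim\mathcal D^T_{\rm PL}$ and $z,z_t\sim\mathcal D^T_{xy}$. A record contains a single preference label, and we draw only those $z_t$ that are used. Define

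$$H_T(\phi)=\mathbb E_{\tilde z\sim\mathcal D^T_{xy}}\big[w_\phi(\tilde z)\nabla^2f(\theta^T_*(\phi);\tilde z)\big],\qquad v_*(\phi)=H_T(\phi)^{-1}\nabla\ell_{\rm PL}(\theta^T_*(\phi);\nu),$$

$$c(\phi;\omega)=-w_\phi(z)\,\big\langle\nabla f(\theta_*^T(\phi);z),\,v_*(\phi)\big\rangle .$$

The scalar $c$ is the influence of the example $z$ on the comparison $\nu$, in the sense of [19].

**Proposition 1.** *Let $F=\beta\mathbf L$. Under the assumptions of §3.4,*

$$\nabla F(\phi)=\mathbb E_\omega\big[c(\phi;\omega)\,\nabla r_\phi(z)\big]. \tag{3}$$

*Moreover, $\|v_*\|\le V$ and $|c|\le C_0:=w_+MV$. There are constants $C_1,L_F,\Delta$ such that $c(\cdot;\omega)$ is $C_1$-Lipschitz, $\nabla F$ is $L_F$-Lipschitz, and $\sup F-\inf F\le\Delta$.*

*Proof.* This follows by implicit differentiation, as in [9]. See Appendix A.

In (3), only the scalar factor requires a label and a fitted policy. The vector factor can be computed from unlabeled data.

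### 3.2 Reusing Records Across Iterations

Let $K=4^m$ with $m\ge2$. We divide the iterations $0,\dots,K-1$ into $2^m$ consecutive *epochs* of length $2^m$.

A *query* is a pair $(u,a)$. The map $u$ sends examples into the unit ball of $\mathbb R^{d_\phi}$, and $a$ sends records into $[-1,1]$. The *value* of the query is $\mathbb E_\omega[a(\omega)u(z)]$. Alg. 1 answers $s$ adaptively chosen queries per epoch, with an accuracy set by an integer $J\ge1$.

> **Algorithm 1: Reusable estimator with parameters $(J,s)$**
>
> Set $n=\lceil\sqrt s\,\rceil2^J$, $\ \gamma=1/\lceil2^{m/2}\rceil$ and $n'=\lceil18\cdot2^J\ln(8\cdot2^JK^2)\rceil$.
>
> *Once:* draw $J$ independent pools, each of $n/\gamma$ independent records.
>
> *At the start of each epoch:* mark each record as active for this epoch, independently with probability $\gamma$.
>
> *To answer $(u,a)$:*
> 1. Draw fresh $\tilde z_1,\dots,\tilde z_{n'}\sim\mathcal D_z$ and form $\hat\Sigma=\frac1{n'}\sum_iu(\tilde z_i)u(\tilde z_i)^\top$.
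> 2. For $j=1,\dots,J$, let $\Pi_j$ be the spectral projector of $\hat\Sigma$ for the eigenvalues in $(2^{-j},2^{1-j}]$.
> 3. For each $j$, with fresh Gaussian noise, compute
> $$X_j=\frac1n\sum_{\omega\text{ active in pool }j}a(\omega)\,\Pi_ju(z)+\mathcal N(0,2^{-J-j}I).$$
> 4. Return $\sum_j\Pi_jX_j$.

The design has the following motivation. Band $j$ has rank at most $2^j$, so it can afford noise of variance $2^{-J-j}$ per coordinate. The dependence of the answers on any one record then grows like $2^j$. However, the variance of a record in any direction of the band is $\mathcal O(2^{-j})$, and the overfitting error is the product of these two quantities. Separate pools prevent the answers in high-rank bands from damaging the estimates in high-variance bands. Lemma 4 makes this precise.

### 3.3 Gradient-Based Algorithm

Let $\eta=2^{-m}$. A path $(\phi_k)$ is *admissible* if $\|\phi_{k+1}-\phi_k\|\le\eta$ for all $k$. For a level $l\in\{0,\dots,m\}$, put

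$$k[l]=2^{m-l}\lfloor k/2^{m-l}\rfloor .$$

We call $k$ a *level-$l$ checkpoint* if $k[l]=k$. Thus $k[0]$ is the start of the epoch and $k[m]=k$. An epoch contains $2^l$ level-$l$ checkpoints. On an admissible path, the iterates at consecutive ones are at distance at most $2^{-l}$.

**Inner loop.** For one record, we estimate $(\theta_*^T,v_*)$ jointly, as in [5], by a recursion of SARAH type [20]. For $Y=(\theta,v)$, let $\theta^\circ$ be the projection of $\theta$ onto $\Theta$, and let $v^\circ$ be the projection of $v$ onto $\{\|v\|\le V\}$. For $p=(\lambda,\phi)$ with $\lambda\in[0,1]$, define

$$\mathcal B(p,Y;z)=\lambda\begin{pmatrix}\theta^\circ-\alpha w_\phi(z)\nabla f(\theta^\circ;z)\\ v^\circ-\alpha w_\phi(z)\nabla^2f(\theta^\circ;z)v^\circ+\alpha\nabla\ell_{\rm PL}(\theta^\circ;\nu)\end{pmatrix}.$$

At level $l$, put $D_l=m4^l$. Within an epoch, let $p_t=(t/D_l,\phi_{k[0]})$ for $0\le t\le D_l$. After that, keep $\lambda=1$ and move the second component along the polygon through the iterates at the epoch's level-$l$ checkpoints, using $m2^l$ equal steps per edge. There are at most $2D_l$ steps, and $\|p_t-p_{t-1}\|\le1/D_l$. Starting from $Y_{-1}=Y_0=0$, compute

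$$Y_t=Y_{t-1}+\mathcal B(p_t,Y_{t-1};z_t)-\mathcal B(p_{t-1},Y_{t-2};z_t). \tag{4}$$

At the step $t\ge D_l$ that corresponds to checkpoint $k$, write $Y_t=(\theta_t,v_t)$ and set

$$\hat c^{\,l}_k(\omega)=-w_{\phi_k}(z)\,\langle\nabla f(\theta_t^\circ;z),v_t^\circ\rangle .$$

The recursion restarts in every epoch with the same $z_1,z_2,\dots$. Hence $\hat c^{\,l}_k$ is a deterministic function of $\omega$ and $\phi_0,\dots,\phi_k$, and $|\hat c^{\,l}_k|\le C_0$. Computing it at all level-$l$ checkpoints of one epoch takes $\mathcal O(D_l)$ oracle calls.

**Meta-training.** At a level-$l$ checkpoint $k$, let $k'=k[l-1]$. For $l=0$, use $k'=k$ and $\hat c^{\,-1}=0$. In both cases $\|\phi_k-\phi_{k'}\|\le2^{-l}$. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, define two queries:

$$\begin{aligned}
u_1&=\nabla r_{\phi_k}/R, & a_1&=\operatorname{clip}\big(2^l(\hat c^{\,l}_k-\hat c^{\,l-1}_{k'})/A\big),\\
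u_2&=2^l(\nabla r_{\phi_k}-\nabla r_{\phi_{k'}})/P,\qquad & a_2&=\hat c^{\,l-1}_{k'}/A .
\end{aligned} \tag{5}$$

Here $R$ and $P$ are the Lipschitz constants of $r_\phi$ and $\nabla r_\phi$, and $A\ge C_0$. Both pairs are therefore valid queries.

> **Algorithm 2: Meta-training**
>
> For each $l=0,\dots,m$, start an independent copy of Alg. 1 with $J_l=2(m-l)+\lceil3\log_2m\rceil$ and $s_l=2^{l+1}$.
>
> For $k=0,\dots,K-1$:
> 1. For each $l$ with $k[l]=k$, submit the queries (5) to copy $l$, running (4) on its active records only. From the two answers, form $G^l_k=A2^{-l}(R\,\mathrm{ans}_1+P\,\mathrm{ans}_2)$.
> 2. Set $g_k=\sum_{l=0}^mG^l_{k[l]}$.
> 3. Set $\phi_{k+1}=\phi_k-\eta g_k/\|g_k\|$, with no move if $g_k=0$.
>
> Return $\bar\phi=\phi_{\bar k}$, where $\bar k$ is uniform among the $K/2$ indices with the smallest $\|g_k\|$.

**Meta-test.** As in [16], the policy for a new task is obtained by solving its inner problem with the learned reward $r_{\bar\phi}$.

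### 3.4 Convergence Analysis

We use Assumptions 1–3 of [16], with the domain of the policy made explicit. This is necessary because no function is both strongly convex and Lipschitz on all of $\mathbb R^{d_\theta}$. Let $\Theta$ be closed and convex, and translate it so that $0\in\Theta$. We take every $\theta_*^T(\phi)$ to lie in the interior of $\Theta$, so that the inner gradient vanishes there, as it does in [16]. The following hold for every $z$, every $\theta\in\Theta$ and every $\phi$, with positive constants.

**Assumption 1.** $f(\cdot;z)$ is twice continuously differentiable, and $\nabla^2f\succeq\mu I$.

**Assumption 2.** $\|\nabla f\|\le M$, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $\rho$-Lipschitz in $\theta$. Also, $\|\nabla r_\phi\|\le R$, and $\nabla r_\phi$ is $P$-Lipschitz in $\phi$.

**Assumption 3.** $b\le\exp(r_\phi(z))\le B$, and $f$ is bounded.

The bound on $f$ only ensures that the expectations exist, and we need no separate variance assumption. The proofs use no other property of $f$. They therefore also cover log-linear policies with bounded features and a ridge penalty added to $f$, with $\Theta$ a large enough ball.

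Fix any $\beta_0>0$ and let $\beta\ge\beta_0$. Put

$$w_-=\min\{1,b^{1/\beta_0}\},\qquad w_+=\max\{1,B^{1/\beta_0}\},\qquad V=\frac{2M}{w_-\mu},\qquad\alpha=\frac1{w_+L},$$

so that $w_-\le w_\phi\le w_+$. Throughout, a *constant* depends only on $\mu,M,L,\rho,R,P,b,B$ and $\beta_0$. The constant $C$ may change from line to line.

**Theorem 1.** *Under Assumptions 1–3, there are constants $A$ and $C$ with the following property. For every task distribution, all dimensions $d_\phi,d_\theta$, every $\beta\ge\beta_0$, every $\phi_0$ and every $K=4^m\ge16$, the output of Alg. 2 satisfies*

$$\mathbb E\|\nabla\mathbf L(\bar\phi)\|^2\le\frac{C}{\beta^2K}.$$

*The algorithm uses $\mathcal O(K^{5/4}\log^4K)$ preference labels, $\mathcal O(K^{3/2}\log^5K)$ fine-tuning samples and, in expectation, $\mathcal O(K^{7/4}\log^5K)$ oracle calls.*

*In particular, for $\epsilon\le1/\beta$, an $\epsilon$-stationary point costs $\tilde{\mathcal O}((\beta\epsilon)^{-5/2})$ labels, $\tilde{\mathcal O}((\beta\epsilon)^{-3})$ samples and $\tilde{\mathcal O}((\beta\epsilon)^{-7/2})$ expected oracle calls.*

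*Proof.* The proof is in Appendix C and uses the lemmas of Appendix B.

**Remark 1.** Proposition 1 gives $\|\nabla\mathbf L(\phi)\|^2\le(RC_0)^2/\beta^2$ at every $\phi$. The term $1/\beta^2$ in (1) therefore has the order of a bound that holds without training. In Theorem 1 it multiplies the rate.

**Remark 2.** The oracle count omits the spectral decompositions in Alg. 1. To bound the arithmetic as well, answer each query at a level $l\le m/2$ by a plain average over $2^{J_l}$ fresh records. This has mean squared error at most $2^{-J_l}$, so the proof of the error bound is unchanged, and level $l$ takes $\tilde{\mathcal O}(2^{3m+l})$ calls. At a level $l>m/2$, a thin singular value decomposition costs $\mathcal O(d_\phi n'^2)$ per query, or $\tilde{\mathcal O}(d_\phi2^{5m-3l})$ in total. This variant uses $\tilde{\mathcal O}(K^{7/4})$ samples and calls, and $\tilde{\mathcal O}((d_\phi+d_\theta)K^{7/4})$ further operations.

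## 4 Conclusion

The reward meta-learning problem of [16] can be solved to any accuracy, over an arbitrary task distribution, at a cost polynomially below the $\tilde{\mathcal O}(\epsilon^{-4})$ bound for general contextual bilevel problems. The total sample count has the same exponent as variance-reduced methods for a single task, and the label count is smaller still. The guarantee is for a new algorithm, and its constants grow exponentially with $1/\beta_0$. We do not prove matching lower bounds. In particular, we do not know whether $\tilde{\mathcal O}(\epsilon^{-3})$ oracle calls suffice.

## Appendix A. Proof of Proposition 1

The function $-\log\sigma$ has first derivative bounded by $1$ and second derivative bounded by $1/4$. Hence $\|\nabla\ell_{\rm PL}\|\le2M$, and $\nabla\ell_{\rm PL}$ is $(2L+M^2)$-Lipschitz. The mean value theorem gives

$$|w_\phi(z)-w_{\phi'}(z)|\le\frac{w_+}{\beta}\min\{R\|\phi-\phi'\|,\ \log(B/b)\}. \tag{6}$$

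Fix $T$ and let $\psi(\phi,\theta)=\mathbb E_{z\sim\mathcal D^T_{xy}}[w_\phi(z)\nabla f(\theta;z)]$. This map is $w_-\mu$-strongly monotone in $\theta$ and vanishes at $\theta_*^T(\phi)$. Therefore

$$\begin{aligned}
w_-\mu\,\|\theta^T_*(\phi)-\theta^T_*(\phi')\|&\le\|\psi(\phi,\theta^T_*(\phi'))-\psi(\phi',\theta^T_*(\phi'))\|\\
&\le\frac{Mw_+}{\beta}\min\{R\|\phi-\phi'\|,\ \log(B/b)\}.
\end{aligned} \tag{7}$$

Since $\ell_{\rm PL}$ is $2M$-Lipschitz, we may take $\Delta=2M^2w_+\log(B/b)/(w_-\mu)$.

By dominated convergence, $\psi$ is continuously differentiable. The implicit function theorem gives

$$\frac{\partial\theta^T_*}{\partial\phi}=-\frac1\beta H_T(\phi)^{-1}\,\mathbb E_{z\sim\mathcal D^T_{xy}}\big[w_\phi(z)\nabla f(\theta_*^T;z)\nabla r_\phi(z)^\top\big].$$

This derivative is bounded uniformly in $T$. We may thus differentiate (2) under the expectation, which yields (3).

The bounds on $v_*$ and $c$ follow from $H_T\succeq w_-\mu I$. By (6), (7) and Assumption 2, the maps $w_\phi$, $\nabla f(\theta^T_*;z)$, $\nabla\ell_{\rm PL}(\theta_*^T;\nu)$ and $H_T$ are bounded and Lipschitz in $\phi$, uniformly over records and over $\beta\ge\beta_0$. So is $H_T^{-1}$, because $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$. Their product $c$ is therefore $C_1$-Lipschitz for a constant $C_1$. By (3), we may take $L_F=RC_1+PC_0$. ∎

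## Appendix B. Supporting Lemmas

We use two published concentration inequalities.

**Fact 1** ([22, Theorem 3.5]). *Let $(\mathcal E_t)$ be a martingale in a Euclidean space, with $\mathcal E_0=0$ and increments of norm at most $d$. Then $\Pr(\|\mathcal E_t\|\ge x)\le2\exp(-x^2/(2td^2))$.*

**Fact 2** ([23, Theorem 7.7.1]). *Let $\mathbf X_i$ be finitely many independent, centered, symmetric random matrices, with $\lambda_{\max}(\mathbf X_i)\le d$ and $\sum_i\mathbb E\mathbf X_i^2\preceq\mathbf V$. For $x\ge\|\mathbf V\|^{1/2}+d/3$,*

$$\Pr\Big(\lambda_{\max}\Big(\sum_i\mathbf X_i\Big)\ge x\Big)\le\frac{4\operatorname{tr}\mathbf V}{\|\mathbf V\|}\exp\Big(\frac{-x^2/2}{\|\mathbf V\|+dx/3}\Big).$$

**Lemma 1 (inner loop).** *There is a constant $C_2$ such that, for every fixed admissible path, every level $l$ and every level-$l$ checkpoint $k$,*

$$\Pr_\omega\big(|\hat c^{\,l}_k(\omega)-c(\phi_k;\omega)|>C_22^{-l}\big)\le4^{-m}.$$

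*Proof.* Condition on $(T,\nu)$ and let $\kappa=w_-\mu/(w_+L)$. The matrix $I-\alpha w_\phi\nabla^2f$ has eigenvalues in $[0,1-\kappa]$, and projections are nonexpansive. Suppose that $Y$ changes by $(\delta\theta,\delta v)$. The first component of $\mathcal B$ then changes by at most $(1-\kappa)\|\delta\theta\|$. The second changes by at most

$$(1-\kappa)\|\delta v\|+C_3\|\delta\theta\|,\qquad C_3=\alpha(w_+\rho V+2L+M^2).$$

Hence every map $\mathcal B(p,\cdot\,;z)$ is a $(1-\kappa/2)$-contraction in the norm

$$|Y|=\|\theta\|+\frac{\kappa}{2C_3}\|v\|.$$

This norm is equivalent to the Euclidean norm up to constants.

Assumptions 1 and 2 give $\operatorname{diam}\Theta\le2M/\mu$, so $\mathcal B$ is bounded by a constant. Together with (6), this shows that $\mathcal B$ is $C$-Lipschitz in $p$. By (4),

$$|Y_t-Y_{t-1}|\le(1-\kappa/2)\,|Y_{t-1}-Y_{t-2}|+C/D_l .$$

Since $Y_0=Y_{-1}$, we obtain $|Y_t-Y_{t-1}|\le C/D_l$ for every $t$ and every realization, with a larger $C$.

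Let $\bar{\mathcal B}$ be the mean of $\mathcal B$ over $z\sim\mathcal D^T_{xy}$, and put $\mathcal E_t=Y_t-\bar{\mathcal B}(p_t,Y_{t-1})$. Then $\mathcal E_0=0$, because $\lambda=0$ at $t=0$. The sequence $p_t$ is deterministic, so (4) gives

$$\mathcal E_t-\mathcal E_{t-1}=(Y_t-Y_{t-1})-\mathbb E[Y_t-Y_{t-1}\mid z_1,\dots,z_{t-1}].$$

Thus $\mathcal E_t$ is a martingale whose increments have Euclidean norm at most $C_4/D_l$, for a constant $C_4$. Let $t\le2D_l$ be the step corresponding to checkpoint $k$. Since $D_l=m4^l$, Fact 1 shows that $\|\mathcal E_t\|\le4C_42^{-l}$ except with probability $2\exp(-4m)\le4^{-m}$.

At this step $p_t=(1,\phi_k)$. The point $Y_*=(\theta_*^T(\phi_k),v_*(\phi_k))$ is unchanged by the projections and is a fixed point of $\bar{\mathcal B}(p_t,\cdot)$. Hence

$$|Y_t-Y_*|\le|\mathcal E_t|+(1-\kappa/2)\big(|Y_t-Y_*|+|Y_t-Y_{t-1}|\big).$$

On the event above, this gives $|Y_t-Y_*|\le C2^{-l}$. The claim now follows from

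$$|\hat c^{\,l}_k-c(\phi_k;\omega)|\le w_+\big(LV\|\theta_t-\theta^T_*\|+M\|v_t-v_*\|\big).\qquad∎$$

**Lemma 2 (unlabeled covariance).** *Fix a query and let $\Sigma=\mathbb E_{z\sim\mathcal D_z}[u(z)u(z)^\top]$. With probability at least $1-K^{-2}$, the matrix $\hat\Sigma$ of Alg. 1 satisfies*

$$\Sigma\preceq2\hat\Sigma+2^{-J}I. \tag{8}$$

*Proof.* Let $\delta=2^{-J}$ and $W=(\Sigma+\delta I)^{-1/2}$, and put

$$\mathbf X_i=\frac1{n'}W\big(\Sigma-u(\tilde z_i)u(\tilde z_i)^\top\big)W.$$

Then $\lambda_{\max}(\mathbf X_i)\le1/(n'\delta)$. Since $\|Wu\|^2\le1/\delta$, for any fixed unit vector $\mathbf e$ we have

$$\sum_i\mathbb E\mathbf X_i^2\preceq\mathbf V:=\frac{W\Sigma W+\mathbf e\mathbf e^\top}{n'\delta}.$$

Here $1\le n'\delta\|\mathbf V\|\le2$. Since $\operatorname{tr}\Sigma\le1$, also $\operatorname{tr}\mathbf V/\|\mathbf V\|\le2/\delta$.

As $n'\delta\ge18$, Fact 2 applies with $x=1/2$. It gives $W(\Sigma-\hat\Sigma)W\preceq I/2$ except with probability $(8/\delta)\exp(-n'\delta/18)\le K^{-2}$. This inequality is equivalent to (8). ∎

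The next lemma concerns a single pool of $N$ independent records $\omega_1,\dots,\omega_N$. There are $2^m$ epochs of $s$ rounds each. In every epoch, each record is active independently with probability $\gamma\le2^{-m/2}$. Put $n=\gamma N$.

In each round, a vector-valued map $q$ on records is chosen as a function of the earlier releases and of a random variable $U$. The variable $U$ is independent of the pool, its activity indicators and its noise. The round then releases

$$\hat q+\mathcal N(0,\varsigma^2I),\qquad\text{where }\ \hat q=\frac1n\sum_{i\text{ active}}q(\omega_i).$$

Let $\bar q=\mathbb E_\omega q(\omega)$, where $q$ is held fixed and $\omega$ is a new record.

**Lemma 3 (reuse of one pool).** *Suppose that, for every history, $\|q\|\le1$ pointwise and $\mathbb E_\omega[q(\omega)q(\omega)^\top]\preceq\Lambda I$. If $h:=s/(n\varsigma)^2\le1$, then in every round*

$$\mathbb E\|\hat q-\bar q\|^2\le\frac8n+80h\Lambda .$$

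*Proof.* Fix a round. Let $e$ be its epoch, $q$ its map, and $\xi_i$ the indicator that record $i$ is active in epoch $e$. For $0\le N'\le N$, consider the experiment with only $N'$ records, keeping $n$, $\gamma$, $\varsigma$ and the rule for choosing maps unchanged. In that experiment, put

$$Z_i=\xi_iq(\omega_i)-\gamma\bar q,\qquad S_{N'}=\mathbb E\Big\|\sum_{i\le N'}Z_i\Big\|^2 .$$

We have $S_0=0$, and we must bound $S_N/n^2$.

*Step 1: removing one record.* Fix $N'\ge1$ and $i\le N'$. Let $\mathcal X$ consist of $U$, all the records, the indicators of the records other than $i$ in all epochs, and the releases before the fixed round. Consider three laws of $\mathcal X$:

- $\mathbb P$, its actual law;
- $\mathbb P^1$, its law given $\xi_i=1$;
- $\mathbb Q$, its law when record $i$ is never active.

The components of $\mathcal X$ other than the releases have the same distribution under all three laws. Condition on these components. Under $\mathbb Q$, each release is Gaussian given the previous ones, with covariance $\varsigma^2I$. Activating record $i$ shifts its mean by at most $1/n$. The corresponding density ratio has conditional $\mathbb Q$-mean $1$ and conditional second moment at most $\exp(1/(n\varsigma)^2)$.

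Let $\mathcal R_{e'}$ be the product of these ratios over the rounds of epoch $e'$ that precede the fixed round. Given the earlier epochs, $\mathcal R_{e'}$ has $\mathbb Q$-mean $1$ and second moment at most $\exp(h)$. Averaging over the independent indicators of record $i$ gives

$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{e'\le e}(1-\gamma+\gamma\mathcal R_{e'}),\qquad\frac{d\mathbb P^1}{d\mathbb Q}=\mathcal R_e\prod_{e'<e}(1-\gamma+\gamma\mathcal R_{e'}).$$

Each factor $1-\gamma+\gamma\mathcal R_{e'}$ has conditional second moment at most $1+\gamma^2(\exp(h)-1)\le1+2\gamma^2h$. There are at most $2^m\le\gamma^{-2}$ such factors. Both densities therefore have $\mathbb Q$-second moment at most $\exp(3h)\le1+20h$. By Cauchy–Schwarz, every bounded function $\Psi$ of $\mathcal X$ satisfies

$$|\mathbb E_{\mathbb P'}\Psi-\mathbb E_{\mathbb Q}\Psi|\le\sqrt{20h\,\mathbb E_{\mathbb Q}\Psi^2},\qquad\mathbb P'\in\{\mathbb P,\mathbb P^1\}. \tag{9}$$

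*Step 2: cross terms.* Let $Z_{-i}=\sum_{i'\ne i}Z_{i'}$, which is a function of $\mathcal X$. Then

$$\mathbb E\langle Z_i,Z_{-i}\rangle=\gamma\,\mathbb E_{\mathbb P^1}\langle q(\omega_i),Z_{-i}\rangle-\gamma\,\mathbb E_{\mathbb P}\langle\bar q,Z_{-i}\rangle .$$

Under $\mathbb Q$, the record $\omega_i$ is independent of $(q,Z_{-i})$, and the other records follow the experiment of size $N'-1$. In particular, $\mathbb E_{\mathbb Q}\|Z_{-i}\|^2=S_{N'-1}$. The two inner products thus have the same $\mathbb Q$-mean, and each has $\mathbb Q$-second moment at most $\Lambda S_{N'-1}$. Applying (9) to both gives

$$\mathbb E\langle Z_i,Z_{-i}\rangle\le2\gamma\sqrt{20h\Lambda S_{N'-1}} .$$

*Step 3: induction.* We have $\mathbb E\|Z_i\|^2\le2\gamma+2\gamma^2\le4\gamma$. Summing over $i$ and using $\gamma N'\le n$,

$$S_{N'}\le4n+2n\sqrt{20h\Lambda S_{N'-1}}\le4n+40n^2h\Lambda+\tfrac12S_{N'-1}.$$

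By induction, $S_N\le8n+80n^2h\Lambda$. ∎

## Appendix C. Proof of the Main Theorem

### C.1 Useful Lemmas

For the analysis, we define an *ideal* version of Alg. 1. Whenever (8) fails, it replaces $\hat\Sigma$ by $\Sigma$. In this version, (8) and $\operatorname{tr}\hat\Sigma\le1$ hold for every history. The *ideal run* is Alg. 2 with all copies of Alg. 1 made ideal.

**Lemma 4.** *In the ideal run, every answer of a copy with parameters $(J,s)$ satisfies*

$$\mathbb E\big\|\mathrm{ans}-\mathbb E_\omega[a(\omega)u(z)]\big\|^2\le412\,J\,2^{-J}.$$

*Proof.* Fix $j$. We apply Lemma 3 to pool $j$, with $q(\omega)=a(\omega)\Pi_ju(z)$ and $\varsigma^2=2^{-J-j}$. Let $U$ contain all fresh unlabeled samples, together with the records, indicators and noise of every other pool at every level.

Given $U$, the earlier releases $X_j$ of this pool determine the path so far. They therefore determine $(u,a)$ and $\Pi_j$. The path is admissible whatever the releases are, so $\|q\|\le1$ for every history. By (8),

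$$\mathbb E_\omega[qq^\top]\preceq\Pi_j\Sigma\Pi_j\preceq(2\cdot2^{1-j}+2^{-J})I\preceq5\cdot2^{-j}I .$$

Also, $h=s2^{J+j}/n^2\le2^{j-J}\le1$. Lemma 3 yields

$$\mathbb E\|\hat q-\bar q\|^2\le8\cdot2^{-J}+80\cdot2^{j-J}\cdot5\cdot2^{-j}=408\cdot2^{-J}.$$

Since $\operatorname{tr}\hat\Sigma\le1$, the rank of $\Pi_j$ is at most $2^j$. The noise of the current round is centered and independent of $(\hat q,\bar q,\Pi_j)$. After projection, it adds at most $2^j2^{-J-j}=2^{-J}$ to the mean squared error.

Finally, let $\mathbf e$ be a unit vector orthogonal to all $J$ bands. Then $\mathbf e^\top\hat\Sigma\mathbf e\le2^{-J}$, and (8) gives

$$\langle\mathbf e,\mathbb E_\omega[au]\rangle^2\le\mathbf e^\top\Sigma\mathbf e\le3\cdot2^{-J}.$$

The component of the value that the answer omits thus has squared norm at most $3\cdot2^{-J}$. The errors in the bands and the omitted component are mutually orthogonal, so the total is at most $(409J+3)2^{-J}$. ∎

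**Lemma 5.** *Let $A=\max\{C_0,\,C_1+3C_2\}$. In the ideal run, $\mathbb E\|g_k-\nabla F(\phi_k)\|^2\le C/K$ for every $k$.*

*Proof.* Hold the realized path fixed, and let $\omega$ be a new record independent of it. Lemma 1 applies to this record. For a level-$l$ checkpoint $k$, define

$$\Gamma^l_k=\mathbb E_\omega\big[\hat c^{\,l}_k(\omega)\nabla r_{\phi_k}(z)\big],\qquad\Gamma^{-1}=0 .$$

Let $\bar G_k^l$ be $G_k^l$ with the two answers replaced by the values of their queries. Without clipping, (5) would give exactly $\bar G^l_k=\Gamma^l_k-\Gamma^{l-1}_{k'}$.

At level $0$ no clipping occurs, because $A\ge C_0$. At a level $l\ge1$, Lemma 1 and Proposition 1 show that, except with probability $2\cdot4^{-m}$,

$$|\hat c^{\,l}_k-\hat c^{\,l-1}_{k'}|\le C_22^{-l}+C_12^{-l}+C_22^{1-l}\le A2^{-l}.$$

The left side never exceeds $2C_0$. Hence

$$\|\bar G^l_k-(\Gamma^l_k-\Gamma^{l-1}_{k'})\|\le4RC_04^{-m}.$$

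Now let $k$ be any iteration. Since $(k[l])[l-1]=k[l-1]$, the differences at the checkpoints $k[0],\dots,k[m]$ telescope to $\Gamma^m_k$. By (3) and Lemma 1,

$$\|\Gamma^m_k-\nabla F(\phi_k)\|\le R\,(C_22^{-m}+2C_04^{-m}).$$

For every realized path, we conclude that

$$\Big\|\sum_{l=0}^m\bar G^l_{k[l]}-\nabla F(\phi_k)\Big\|\le C2^{-m}. \tag{10}$$

It remains to bound the errors of the answers. We have $J_l\le5m$ and $2^{-J_l}\le4^{l-m}/m^3$. By Lemma 4,

$$\big(\mathbb E\|G^l_{k[l]}-\bar G^l_{k[l]}\|^2\big)^{1/2}\le A(R+P)2^{-l}\sqrt{412J_l2^{-J_l}}\le\frac{C2^{-m}}m .$$

Sum over the $m+1$ levels by Minkowski's inequality and add (10). The root mean squared error is at most $C2^{-m}=C/\sqrt K$. ∎

### C.2 Proof of Theorem 1

**Stationarity in the ideal run.** Take $A$ as in Lemma 5 and let $\zeta_k=g_k-\nabla F(\phi_k)$. Smoothness of $F$ gives

$$F(\phi_{k+1})\le F(\phi_k)-\eta\|g_k\|+\eta\|\zeta_k\|+\tfrac12L_F\eta^2 ,$$

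which also holds when $g_k=0$. Summing over $k$ and using $\eta K=1/\eta$, we obtain

$$\bar g:=\frac1K\sum_k\|g_k\|\le\Big(\Delta+\frac{L_F}2\Big)\eta+\frac1K\sum_k\|\zeta_k\| .$$

By Lemma 5, $\mathbb E\bar g^2\le C/K$.

Each of the $K/2$ smallest values $\|g_k\|$ is at most $2\bar g$. Given the run, the output rule selects any particular index with probability at most $2/K$. Therefore

$$\mathbb E\|\nabla F(\bar\phi)\|^2\le8\,\mathbb E\bar g^2+\frac4K\sum_k\mathbb E\|\zeta_k\|^2\le\frac CK .$$

**Passing to the actual run.** Drive the actual and ideal runs with the same randomness. They agree until (8) first fails. There are $2^m\sum_ls_l\le4K$ queries, and each uses fresh unlabeled samples. By Lemma 2 and a union bound, the runs differ with probability at most $4/K$. Since $\|\nabla F\|\le RC_0$ everywhere, this event adds at most $4R^2C_0^2/K$ to the expectation. Dividing by $\beta^2$ proves the error bound.

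**Cost.** We have $2^{J_l}\le2m^34^{m-l}$. Copy $l$ stores

$$J_l\,\lceil\sqrt{s_l}\,\rceil\,2^{J_l}\,\lceil2^{m/2}\rceil=\mathcal O\big(m^42^{5m/2-3l/2}\big)$$

records, each with one preference label. The sum over $l$ is $\mathcal O(m^4K^{5/4})$.

A record of copy $l$ needs at most $1+2D_l=\mathcal O(m4^l)$ fine-tuning samples. The copy therefore stores $\mathcal O(m^52^{5m/2+l/2})$ samples. It also draws $2^ms_ln'=\mathcal O(m^42^{3m-l})$ fresh ones. The sum over $l$ is $\mathcal O(m^52^{3m})=\mathcal O(m^5K^{3/2})$.

In one epoch, copy $l$ has $J_l\lceil\sqrt{s_l}\,\rceil2^{J_l}=\mathcal O(m^42^{2m-3l/2})$ active records in expectation. Each takes $\mathcal O(D_l)$ oracle calls, which cover the recursions at levels $l$ and $l-1$ and all $s_l$ queries. Over the $2^m$ epochs, this amounts to $\mathcal O(m^52^{3m+l/2})$ calls. Each fresh sample takes at most two more calls. The sum over $l$ is $\mathcal O(m^52^{7m/2})=\mathcal O(m^5K^{7/4})$.

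The last statement of the theorem follows by taking $K$ to be the smallest power of $4$ that is at least $\max\{16,\,C/(\beta\epsilon)^2\}$. ∎
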